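# Round Complexity of Counter-Example Guided Synthesis for Piecewise Constant Stochastic Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise constant stochastic barrier functions can be computed by counter-example guided synthesis (CEGS), which alternates between a linear program and a search for worst-case transition probabilities. This paper asks how many rounds that takes. For exact synthesis on $K$ regions, the worst case is $2^{\Theta(K)}$ at every horizon $N\ge 2$. The lower bound uses data of polynomial bit length, involves no ties, and holds with high probability under uniformly random initialization. For approximate synthesis, we add two safeguards: the martingale slack is kept at least $\varepsilon/N$, and each candidate is the least barrier for its slack. An average of the candidates is then within $2\varepsilon$ of optimal after $O((N/\varepsilon)^{3/2})$ rounds, whatever the partition. This order is tight in the worst case over instances and initializations, for $N\ge3$ and small $\varepsilon$. Finally, rounding the slack to a grid lowers the count to $O((N/\varepsilon)\log^2(2/\varepsilon))$.

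## 1 Introduction

A safety certificate for a stochastic system is useful only if it can be computed. Stochastic barrier functions (SBFs) [2–4] bound the probability of leaving a safe set through inequalities that involve a single time step. The computational task is to find a function that satisfies these inequalities and gives a good bound.

Mazouz, Mathiesen, Laurenti and Lahijanian [1] search among piecewise constant SBFs (PWC-SBFs), using interval bounds on the transition probabilities between $K$ regions. They give two exact methods. One solves a single large linear program (LP). The other, counter-example guided synthesis (CEGS), solves a sequence of smaller LPs and stores every worst-case distribution that it encounters. The number of rounds governs both its running time and its memory.

The experiments in [1] favor CEGS, with between 1 and 615 iterations on partitions of up to 31,250 regions. The analysis there proves finite termination. It also counts $O(K^2)$ possible counter-examples, by treating each set of feasible distributions as a simplex. These sets can be cubes, however, so that count does not apply. It leaves open whether an algorithm that never forgets a counter-example can be forced to collect exponentially many, and whether a finer partition must cost more rounds.

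This paper answers both questions. Its contributions are:

- An instance with $K=2n+4$ regions on which randomly initialized CEGS takes exactly $2^{n+1}-1$ rounds with high probability, for any horizon $N\ge2$ (Theorem 1). The single LP of [1] is solvable in polynomial time, so CEGS can be exponentially slower.
- A bound of $220(N/\varepsilon)^{3/2}$ rounds for additive accuracy $2\varepsilon$, independent of $K$, when CEGS is run with two safeguards and its candidates are averaged (Theorem 2).
- A matching lower bound for this safeguarded algorithm, for $N\ge 3$, $\varepsilon\le10^{-5}$ and a prescribed initialization (Theorem 3).
- A variant with rounded slack that needs only $O((N/\varepsilon)\log^2(2/\varepsilon))$ rounds (Corollary 1).

### 1.1 Related Work

The closest work is [1], whose algorithms are implemented in [5]. The link between SBFs and dynamic programming is developed in [6], and interval Markov models are studied in [7].

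CEGS is a cutting-plane method in the sense of Kelley [8]. Such methods can be exponentially slow on general convex problems [9, Section 3.3.2]. The constraints here are much more special: they are monotone Bellman inequalities over interval sets. Monotonicity is what makes our dimension-free bound possible.

CEGS can also be viewed as policy iteration that retains all earlier actions. Fearnley [10], building on Friedmann [11], proved an exponential lower bound for policy iteration. Zhong and Ye [12] obtained a superpolynomial one for deterministic models. Those examples have polynomially many actions, so a method that retains actions solves them in polynomially many rounds. We borrow two ideas from [10, 11]: simulating a binary counter, and hiding a large gain behind a small one-step improvement. The new ingredient is a mechanism that makes stored actions obsolete. Zhang and Sandholm [13] prove exponential bounds for the double oracle algorithm, which also has memory but stores whole policies in two-player games.

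On the positive side, Asadi et al. [14] show that policy iteration is strongly polynomial for $L_\infty$ robust models with a fixed discount factor. Theorem 1 shows that a fixed horizon gives CEGS no comparable guarantee. To our knowledge, neither a superpolynomial lower bound nor a partition-independent upper bound was known for CEGS.

## 2 Problem Formulation

Consider a system $\mathbf x_{k+1}=f(\mathbf x_k,\mathbf v_k)$ with i.i.d. noise and transition kernel $T$. The safe set is partitioned into regions $X_1,\dots,X_K$, and its complement is $X_{\mathrm u}$. Let $I_0\neq\emptyset$ index the regions that meet the initial set. Given bounds $\underline p_{ij}\le T(X_j\mid x)\le\overline p_{ij}$ for $x\in X_i$, define

$$\mathcal P_i=\Big\{p\in[0,1]^{K+1}:\ \sum_j p_j=1,\ \ \underline p_{ij}\le p_j\le \overline p_{ij}\ \text{ for } j\in\{1,\dots,K,\mathrm u\}\Big\}.$$

A vector $b\in[0,1]^K$ represents the function equal to $b_i$ on $X_i$ and to $1$ on $X_{\mathrm u}$. Write $\bar b=(b,1)$ and

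$$h_i(b)=\max_{p\in\mathcal P_i}p^\top\bar b,\qquad \eta(b)=\max_{i\in I_0}b_i,\qquad \beta(b)=\max_i\max\{0,h_i(b)-b_i\}.$$

By [1, Corollary 1 and Theorem 2], the system stays safe for $N$ steps with probability at least $1-\mathcal L(b)$, where $\mathcal L(b)=\eta(b)+N\beta(b)$. Let $\mathcal L^*=\min_{b\in[0,1]^K}\mathcal L(b)$.

**Definition 1 (CEGS [1]).** Start with sets $W_i^1\subseteq\mathcal P_i$ that contain one *witness* each. Round $t=1,2,\dots$ has three steps.

1. Find an optimal *candidate* $b^t$ and *slack* $\beta^t$ for
$$L_t=\min\big\{\eta(b)+N\beta:\ b\in[0,1]^K,\ \beta\ge0,\ \ p^\top\bar b\le b_i+\beta\ \ \forall i,\ \forall p\in W_i^t\big\}.\tag{1}$$
2. For every $i$, form $W_i^{t+1}$ by adding to $W_i^t$ a vertex of $\mathcal P_i$ that maximizes $p^\top\bar b^t$.
3. Stop if $\beta(b^t)\le\beta^t$.

The values $L_t$ are nondecreasing, and $\mathcal L(b^t)\le L_t$ when the algorithm stops.

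**Problem 1 (Round Complexity).** Determine the worst-case number of rounds that CEGS needs to stop, and the number needed to approximate $\mathcal L^*$ to a given accuracy.

We describe instances directly by their sets $\mathcal P_i$, since every such family arises from a one-dimensional system. Take $X_i=[i-1,i)$, and choose on $X_i$ a continuous path $x\mapsto p(x)\in\mathcal P_i$ along which every coordinate attains its extremes over $\mathcal P_i$. Let $T(\cdot\mid x)$ have density $p_j(x)$ on $X_j$ and $p_{\mathrm u}(x)$ on $[K,K+1)$. Its quantile function serves as $f(x,\cdot)$ under uniform noise, and its tightest interval bounds give exactly $\mathcal P_i$.

**Approach overview.** Section 3 records the monotone structure of (1). Section 4 builds a binary counter in which each increment makes the stored witnesses of the zero digits useless. Section 5 views each barrier value as a convex function of the slack and bounds how often such a function can increase substantially. Section 6 shows that both safeguards are needed.

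## 3 Least Barriers

Fix $\beta\ge0$. The all-ones vector satisfies the constraints of (1). So does the coordinatewise infimum $V$ of all feasible vectors, because $p^\top\bar V\le p^\top\bar b\le b_i+\beta$ for every feasible $b$. We call this infimum the *least barrier* $V^t(\beta)$. It can be computed by minimizing $\sum_i b_i$. Define $V^*(\beta)$ in the same way, with $\mathcal P_i$ in place of $W_i^t$.

**Lemma 1.** *The following statements hold.*

*(a) $V^t(\beta)\le V^{t+1}(\beta)\le V^*(\beta)$.*

*(b) Each coordinate of $V^t$ and of $V^*$ is convex and nonincreasing in $\beta$. It is $(1/\gamma)$-Lipschitz on $[\gamma,\infty)$ for every $\gamma>0$.*

*(c) If the witnesses of round $t$ are generated at $b=V^t(\beta)$, then for all $i$,*
$$h_i(b)-b_i-\beta\le V_i^{t+1}(\beta)-V_i^t(\beta).$$

*Proof.* Part (a) holds because constraints are only added. For (b), the feasible pairs $(b,\beta)$ form a convex set that is closed under increasing $\beta$. By convexity, slopes to the right of $\gamma$ have magnitude at most $(V_i(0)-V_i(\gamma))/\gamma\le1/\gamma$. For (c), the new witness $p$ gives
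$$V_i^{t+1}(\beta)+\beta\ge p^\top\bar V^{t+1}(\beta)\ge p^\top\bar b=h_i(b).\qquad\square$$

## 4 Exact Synthesis

**Theorem 1 (Exact Round Complexity).** *CEGS always stops within $K(K+1)2^K+1$ rounds. Conversely, let $n\ge2$, $N\ge2$ and $K=2n+4$. There is an instance with $K$ regions and rational bounds of $O(K\log K)$ bits each, with the following property. If the initial witnesses are drawn uniformly from the sets $\mathcal P_i$, then with probability at least $1-1/(8n)$:*

*(i) every optimization problem solved by CEGS has a unique solution;*

*(ii) CEGS stops in round $2^{n+1}-1$;*

*(iii) $L_t\le(1-\frac1{2K})\mathcal L^*$ for all $t\le2^n$.*

We first construct the instance and then prove two lemmas about it.

### 4.1 Construction

Write $[n]=\{1,\dots,n\}$ and set

$$Q=8n^2,\qquad g_k=Q^{2k+1}\ \ (k\in[n]),\qquad e_j=Q^{2j},\ \ w_j=Q^{-2j}\ \ (0\le j\le n).$$

For one further index $*$, set $e_*=-Q^2$ and $w_*=1$. Let $\delta=1/((2n+2)g_n)$.

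The *core* consists of the $2n+2$ regions $\mathsf M_1,\dots,\mathsf M_n$ and $\mathsf E_*,\mathsf E_0,\dots,\mathsf E_n$. There are also an absorbing safe region $\mathsf R$ and a single initial region $\mathsf I$.

For $S\subseteq[n]$ and $|r|\le g_n$, let $\pi(S,r)$ be the distribution with mass

$$\frac1{|S|+1}\ \text{ on each }\mathsf M_l\ (l\in S),\qquad \frac1{2|S|+2}+\delta r\ \text{ on }X_{\mathrm u},\qquad \frac1{2|S|+2}-\delta r\ \text{ on }\mathsf R.$$

The transitions are as follows.

- Region $\mathsf E_j$ has the fixed distribution $\pi([n]\setminus\{j\},e_j)$.
- Region $\mathsf M_k$ follows $\pi([n],g_k)$ with probability $1/(4g_k)$. For each $j\in\{*,0,\dots,n\}\setminus\{k\}$, it moves to $\mathsf E_j$ with probability $\xi_jw_j/4$, where $\xi_j\in[0,1]$ is uncertain. The remaining mass stays in $\mathsf M_k$.
- Region $\mathsf I$ moves to a uniformly chosen core region with probability $q=\min\{1/2,(N-1)\delta/4\}$, and otherwise to $\mathsf R$.

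The feasible distributions of $\mathsf M_k$ form an interval set, parametrized affinely by the cube of vectors $\xi$. We identify a vertex with the set $\{j:\xi_j=1\}$. With probability at least $1-n/Q=1-1/(8n)$, all $n$ initial witnesses have $\xi_*\ge1/Q$. We assume this from now on.

### 4.2 Reduction to a Contraction

For $y\in\mathbb R^n$, put $y_0=y_*=0$ and define

$$u_j=e_j-\frac{y_j}{n},\qquad F_k(\xi,y)=\frac{1+\sum_{j\ne k}\xi_jw_ju_j}{1/g_k+\sum_{j\ne k}\xi_jw_j}.$$

Each $F_k(\xi,\cdot)$ is $(1/n)$-Lipschitz in the maximum norm. Hence the system

$$y_k=\max_{\xi\in W^t_{\mathsf M_k}}F_k(\xi,y),\qquad k\in[n],\tag{2}$$

has a unique solution. This solution lies in every closed box that the right-hand side maps into itself.

**Lemma 2.** *Problem (1) has a unique solution, and $\beta^t=0$. If $y$ solves (2), then $L_t=C+C'\sum_ky_k$, where $C$ and $C'\ge q\delta$ do not depend on $t$. The new witness of $\mathsf M_k$ contains $j\ne k$ if $u_j>y_k$, and omits $j$ if $u_j<y_k$.*

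*Proof.* Every core region leaves the core with probability at least $\delta/2$. So the equations $V_i=\max_{p\in W_i^t}p^\top\bar V$, with $V_{\mathsf R}=0$, have a unique solution on the core, with values in $[0,1]$.

Let $(b,\beta)$ be feasible, and let $d$ be the maximum of $\max\{0,V_i-b_i\}$ over the core. Then $d\le(1-\delta/2)d+\beta$, so $d\le2\beta/\delta$. Writing $\operatorname{avg}$ for the mean over the core, we get

$$b_{\mathsf I}+N\beta\ge q\operatorname{avg}(V)+(1-q)b_{\mathsf R}+(N-1-2q/\delta)\beta .$$

The last coefficient is positive. Therefore $L_t=q\operatorname{avg}(V)$, attained exactly when $\beta=0$, $b_{\mathsf R}=0$, $b=V$ on the core, and $b_{\mathsf I}=L_t$.

Write $V=\frac12+\delta\nu$ on the core, and set

$$z=\frac1{n+1}\sum_k\nu(\mathsf M_k),\qquad y_k=\nu(\mathsf M_k)-z.$$

Then $z=\sum_ky_k$. Since $\pi(S,r)^\top\bar V=\frac12+\delta\big(r+\frac1{|S|+1}\sum_{l\in S}\nu(\mathsf M_l)\big)$, we have $\nu(\mathsf E_j)=z+u_j$. The equation at $\mathsf M_k$ becomes

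$$\max_{\xi\in W^t_{\mathsf M_k}}\Big\{1-\frac{y_k}{g_k}+\sum_{j\neq k}\xi_jw_j(u_j-y_k)\Big\}=0,\tag{3}$$

which is equivalent to (2). Step 2 of CEGS maximizes the same expression over the whole cube, which gives the rule for new witnesses. Finally, the sum of $\nu$ over the core is $(2n+3-1/n)z+\sum_je_j$, which gives the formula for $L_t$. $\square$

### 4.3 The Counter

For $0\le c<2^n$, let $Z(c)\subseteq[n]$ be the positions of the zero binary digits of $c$, with position $1$ least significant. Let $D=2nQ$, and let $\mathcal B(c)$ be the box

$$|y_k|\le D\quad(k\in Z(c)),\qquad g_k/2\le y_k\le 2ng_k\quad(k\notin Z(c)).$$

These boxes are pairwise disjoint.

**Lemma 3.** *Run CEGS without its stopping test. For $0\le c<2^n$, the solution of (2) lies in $\mathcal B(c)$ in rounds $2c+1$ and $2c+2$, except possibly in round 1. Moreover, in all these rounds:*

| Round | $y_k$ for $k\in Z(c)$ | New witness for $k\in Z(c)$ | New witness for $k\notin Z(c)$ |
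|---|---|---|---|
| $2c+1$ | $y_k<0$ | $\{0\}\cup Z(c)\setminus\{k\}$ | $Z(c)\cap(k,n]$ |
| $2c+2$ | $y_k>1$ | $Z(c)\setminus\{k\}$ | $Z(c)\cap(k,n]$ |

*Proof.* *Estimates in a box.* Let $y\in\mathcal B(c)$. Then $w_0u_0=1$, and

$$w_ju_j\in[\tfrac12,\tfrac32]\quad(j\in Z(c)),\qquad w_ju_j\in[1-2Q,\,1-4n]\quad(j\in[n]\setminus Z(c)).$$

The positive terms in the numerator of $F_k$ thus total at most $1+3n/2\le2n$. Five facts follow.

- (F1) Every witness has $F_k\le2ng_k$.
- (F2) The initial witness has $F_k<0$, since $\xi_*w_*u_*\le-Q$. So does every vertex that contains an element of $[n]\setminus Z(c)$.
- (F3) A vertex that contains $0$ but not $*$ has $-D\le F_k\le2n$, since its denominator is at least $1$.
- (F4) The vertex $\{0\}\cup Z(c)\setminus\{k\}$ has $F_k>1$. Its numerator is at least $2$ and its denominator is less than $2$.
- (F5) The vertex $Z(c)\cap(k,n]$ has $F_k\ge g_k/2$. Its numerator is at least $1$ and its denominator is at most $2/g_k$.

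*New witnesses in a box.* If $j=*$ or $j\in[n]\setminus Z(c)$, then $u_j\le-Q^2<-D$, so $j$ is omitted from every new witness.

If $k\in Z(c)$, every other $j\in Z(c)$ is included, since $u_j\ge Q^2/2>D$. The index $0$ is included if $y_k<1$ and omitted if $y_k>1$.

If $k\notin Z(c)$, consider $j\in Z(c)\cup\{0\}$. For $j>k$ we have $u_j\ge Qg_k/2>y_k$. For $j<k$ we have $u_j\le\frac32Q^{2k-2}<y_k$. So the last two columns follow from the box and sign claims, which we now prove by induction.

*Round 1.* Let $y\in[-Q^2,0]^n$. For the initial witness, the numerator of $F_k$ is at most $n+2-Q<0$. Also, $F_k$ is a weighted mean of $g_k$ and numbers $u_j\ge-Q^2$, with positive weight on $g_k$. Hence the solution of (2) satisfies $-Q^2<y_k<0$. The new witness is $\{0,\dots,n\}\setminus\{k\}$, as claimed.

*Later rounds.* Consider round $2c+1>1$ or round $2c+2$, and assume the table for all earlier rounds. We show that the right-hand side of (2) maps $\mathcal B(c)$ into itself, with the stated signs.

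Let $k\notin Z(c)$. Obtain $c'<c$ from $c$ by setting digit $k$ to zero and all lower digits to one. In round $2c'+2$, region $\mathsf M_k$ stored $Z(c')\setminus\{k\}=Z(c)\cap(k,n]$. By (F1) and (F5), the maximum in (2) lies in $[g_k/2,2ng_k]$.

Let $k\in Z(c)$. Take any $c'<c$, and let $j$ be the highest position where $c'$ and $c$ differ. Then $j\in Z(c')\setminus Z(c)$, so $j\ne k$. If $k\notin Z(c')$, the two numbers also differ at $k$, so $j>k$. In either case, the witnesses that $\mathsf M_k$ stored in rounds $2c'+1$ and $2c'+2$ contain $j$.

By (F2), every witness stored before round $2c+1$ therefore has $F_k<0$. By (F3), the one from round 1 has $F_k\ge-D$. So the maximum lies in $[-D,0)$ in round $2c+1>1$. In round $2c+2$ there is one additional witness, and (F3) and (F4) put the maximum in $(1,2n]$. $\square$

*Proof of Theorem 1.* A vertex of $\mathcal P_i$ has at most one coordinate strictly between its bounds, so $\mathcal P_i$ has at most $(K+1)2^K$ vertices. Every round but the last stores a new vertex. This gives the upper bound.

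Part (i) follows from Lemma 2 and the strict comparisons in Lemma 3.

If the stopping test holds in some round, the candidate is also the unique optimum of the next LP. By Lemma 3, $y$ changes from each round to the next until round $2^{n+1}-1$, so CEGS does not stop earlier. In that round $Z(c)=\emptyset$, and every maximizing vertex is $\emptyset$, which is already stored. This proves (ii).

In the last round, (3) gives $y_k=g_k$, so $\sum_ky_k\ge g_n$. For $t\le2^n$, digit $n$ is zero, so $\sum_ky_k\le2n^2g_{n-1}\le g_n/2$. By Lemma 2,
$$\mathcal L^*-L_t\ge q\delta g_n/2\ge q/(2K).$$
Since $\mathcal L^*\le q$, this proves (iii). $\square$

## 5 Approximate Synthesis

Fix $0<\varepsilon\le1$ and put $\rho=\varepsilon/N$.

**Definition 2 (Safeguarded CEGS).** Add the constraint $\beta\ge\rho$ to (1), and continue to denote its value by $L_t$. After finding any optimal slack $\beta^t$, use the candidate $b^t=V^t(\beta^t)$.

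The first safeguard costs at most $\varepsilon$, that is, $L_t\le\mathcal L^*+\varepsilon$. The second only selects among optimal solutions.

### 5.1 A Bound Independent of the Partition

**Theorem 2 (Upper Bound).** *On every instance and from every initialization, safeguarded CEGS reaches a round $t\le220(N/\varepsilon)^{3/2}$ at which an explicit average $\hat b$ of some of the candidates $b^1,\dots,b^t$ satisfies*
$$\mathcal L(\hat b)\le L_t+\varepsilon\le\mathcal L^*+2\varepsilon.$$
*In particular, $|L_t-\mathcal L^*|\le\varepsilon$.*

By Lemma 1(c), a violated constraint raises a convex function of one variable. The next lemma limits such increases. Its last step is a one-dimensional Gagliardo–Nirenberg inequality.

**Lemma 4.** *Let $\phi_1\le\dots\le\phi_{M+1}$ be convex, nonincreasing, $(\Delta/\rho)$-Lipschitz functions on a closed interval of length $\rho$. Suppose their values lie in a common interval of length $\Delta$. Then*
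$$\frac1M\sum_{s=1}^M\|\phi_{s+1}-\phi_s\|_\infty\le(4/M)^{2/3}\Delta.$$

*Proof.* After rescaling, the functions are 1-Lipschitz maps from $[0,1]$ to $[0,1]$. Let $\psi_s=\phi_{s+1}-\phi_s\ge0$. Then $\sum_s\int\psi_s\le1$ and $\sum_s\psi_s(0)\le1$.

The derivative $\phi'_{s+1}$ is nondecreasing, with values in $[-1,0]$. Integration by parts gives
$$\int\phi_{s+1}'\psi_s'=\phi'_{s+1}(1^-)\psi_s(1)-\phi'_{s+1}(0^+)\psi_s(0)-\int_{(0,1)}\psi_s\,d\phi'_{s+1}\le\psi_s(0).$$
Expanding $(\phi_s')^2=(\phi'_{s+1}-\psi_s')^2$, we obtain
$$\int(\psi_s')^2\le\int(\phi_s')^2-\int(\phi_{s+1}')^2+2\psi_s(0).$$
Hence $\sum_s\int(\psi_s')^2\le3$. Next,
$$\|\psi_s\|_\infty^{3/2}\le\min\psi_s^{3/2}+\frac32\int\psi_s^{1/2}|\psi_s'|\le\int\psi_s+\frac32\Big(\int\psi_s\Big)^{1/2}\Big(\int(\psi_s')^2\Big)^{1/2}.$$
Summing and applying Cauchy–Schwarz gives $\sum_s\|\psi_s\|_\infty^{3/2}\le1+\frac32\sqrt3<4$. Jensen's inequality completes the proof. $\square$

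*Proof of Theorem 2.* If the algorithm stops within the stated number of rounds, take its last candidate. Assume it does not.

The pair $(b,\beta)=(0,1)$ is feasible, so $\beta^t\le1$. Assign round $t$ to *class* $j\ge1$ if $j\rho\le\beta^t<(j+1)\rho$. Fix a nonempty class $j$ and put $\gamma=j\rho\le1$. Split its rounds, in order, into blocks of size $M=\lceil32\gamma^{-3/2}\rceil\le33\gamma^{-3/2}$. Define
$$\Delta_t=\frac1j+\max_i\big(V_i^*(\gamma)-V_i^t(\gamma)\big),$$
which is nonincreasing in $t$.

Consider a complete block $t_1<\dots<t_M$. Set $t_{M+1}=t_M+1$ and $\Delta=\Delta_{t_1}$. Let $(\hat b,\hat\beta)$ be the mean of $(b^t,\beta^t)$ over the block.

Fix a region $i$. By Lemma 1(a) and (b), the functions $\phi_s=V_i^{t_s}$ on $[\gamma,\gamma+\rho]$ take values in $[V_i^*(\gamma)-\Delta,V_i^*(\gamma)]$. Their Lipschitz constant is at most $1/\gamma\le\Delta/\rho$. Convexity of $h_i$, Lemma 1(c) and Lemma 4 give
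$$h_i(\hat b)-\hat b_i-\hat\beta\le(4/M)^{2/3}\Delta\le\gamma\Delta/4.\tag{4}$$

Since (4) holds for every $i$, the vector $\hat b$ satisfies all constraints of the full problem with slack $\gamma+\rho+\gamma\Delta/4$. Therefore
$$V^*(\gamma+\rho+\gamma\Delta/4)\le\hat b\le V^{t_M}(\gamma).$$
The Lipschitz bound for $V^*$ now yields $\Delta_{t_M}\le\Delta/4+2/j$.

Initially $\Delta\le1+1/j$. By induction, $\Delta\le4^{-l}+3/j$ after $l$ blocks. So block number $1+\lceil\log_4j\rceil$ starts with $\Delta\le4/j$. For this block, (4) gives $\beta(\hat b)\le\hat\beta+\rho$. Since $\eta$ is convex,
$$\mathcal L(\hat b)\le\frac1M\sum_{s=1}^ML_{t_s}+N\rho\le L_{t_M}+\varepsilon.$$

We output this mean as soon as any class completes its designated block. The number of rounds up to that time is at most
$$33\rho^{-3/2}\sum_{j\ge1}\frac{1+\lceil\log_4j\rceil}{j^{3/2}}=33\rho^{-3/2}\Big(\zeta(\tfrac32)+\sum_{l\ge0}\sum_{j>4^l}j^{-3/2}\Big)\le33(2.62+4)\rho^{-3/2}.$$
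This is less than $220\rho^{-3/2}$. $\square$

**Computational complexity.** Each region stores $O((N/\varepsilon)^{3/2})$ witnesses, however fine the partition. The cost of a single round still depends on $K$.

### 5.2 A Matching Lower Bound

**Theorem 3 (Lower Bound).** *Let $N\ge3$, $0<\varepsilon\le10^{-5}$ and $J=\lfloor\sqrt{N/\varepsilon}/100\rfloor$. There are an instance with $O(J^5)$ regions and a choice of initial witnesses such that, in every run of safeguarded CEGS:*

*(i) $L_t<\mathcal L^*-\varepsilon$ for all $t\le J^3$, so the algorithm does not stop in these rounds;*

*(ii) every convex combination $\hat b$ of the first $J^3$ candidates has $\mathcal L(\hat b)>\mathcal L^*+2\varepsilon$.*

The instance has two parts. A *clock* forces the slack to cycle through $J$ values. A *ladder* reveals tangents to a slowly rising parabola, one per round.

Both parts use an absorbing safe region $\mathsf R$ and the following device. For $a\in[0,1]$ and $\tau\ge1$, the *line* $a-\tau\beta$ is a region that stays in place with probability $1-1/\tau$, enters $X_{\mathrm u}$ with probability $a/\tau$, and otherwise enters $\mathsf R$. When $b_{\mathsf R}=0$, its constraint reads $b_i\ge a-\tau\beta$.

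*Proof.* Set
$$m=4J^2,\quad A=mJ,\quad H=J^3,\quad\gamma=\frac1{16m},\quad\theta_s=1+\frac{s\bmod J}{J},\quad\sigma_s=\gamma\theta_s .$$
We have $J\ge5$ and $10^4\varepsilon\le N/J^2\le0.4$. Thus $\gamma>\rho$ and $N\gamma\le1/160$.

The transition graph will be acyclic apart from the self-loops of the lines and of $\mathsf R$. We can therefore define $U^t(\beta)$ by backward substitution in
$$U_{\mathsf R}=0,\qquad U_i=\max_{p\in W_i^t}p^\top\bar U-\beta\quad(i\ne\mathsf R).$$
Define $U^*(\beta)$ likewise from the sets $\mathcal P_i$. Every vector feasible with slack $\beta$ dominates the corresponding $U(\beta)$. If $U(\beta)\ge0$, it is the least barrier.

*The ladder.* Its regions are the pairs $(c,a)$ with *layer* $0\le c\le m$ and *index* $0\le a\le A$. Writing $\theta=\beta/\gamma$, let $(m,s)$ be the line
$$\ell_s(\beta)=\frac12+\frac1{32}\Big[(\theta-3)^2-(\theta-\theta_s)^2+\frac{s}{2J^3}\Big].$$
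This function is affine, with intercept in $[\frac12,1]$ and $\tau=(3-\theta_s)m$. It is at least $\frac12$ on $[\gamma,2\gamma]$. Moreover,
$$\ell_s(\sigma_s)>\ell_{s'}(\sigma_s)\qquad\text{if } s'<s+J \text{ and } s'\ne s,\tag{5}$$
$$\ell_A(\beta)\ge\ell_s(\beta)+\tfrac1{64}\qquad\text{if } s\le H\text{ and }\beta\in[\gamma,2\gamma].\tag{6}$$
In (5), 32 times the difference is $(\theta_s-\theta_{s'})^2+(s-s')/(2J^3)$. This is positive for $s'<s$, and at least $1/J^2-1/(2J^2)$ for $s<s'<s+J$. Inequality (6) follows from $\theta_A=1$ and $(A-s)/(2J^3)\ge3/2$.

Let $\lambda>0$ be small. For $c<m$, region $(c,a)$ enters $X_{\mathrm u}$ with probability $\lambda(1-a/A)$ and $\mathsf R$ with probability $\lambda a/A$. The remaining mass may be split arbitrarily among the regions $(c+1,a')$ with $a'\le a$. This is an interval set, and each vertex selects one successor. The initial witness selects index $\min\{a,cJ\}$.

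The value $U^t_{(c,a)}$ is the maximum, over paths $(c,a_c),\dots,(m,a_m)$ with $a_c=a$ along stored witnesses, of
$$(1-\lambda)^{m-c}\ell_{a_m}(\beta)+\sum_{r=c}^{m-1}(1-\lambda)^{r-c}\big(\lambda(1-a_r/A)-\beta\big).$$
Call $(0,A)$ the *root*. Let $\omega(\beta)=\omega_0-\tau^*\beta$ be the value of the path from the root with constant index $A$. Fix $\lambda$ so small that the following hold.

- (P1) At $\beta=\sigma_s$, where $s\le A$, consider the paths that start in a given layer and end at an index below $s+J$. The path with constant index $s$ is strictly best among them.
- (P2) On $[\gamma,2\gamma]$, all paths have positive value. A path from the root that ends at an index at most $H$ has value at most $\omega(\beta)-1/100$.
- (P3) $\omega_0\in[\frac12,1]$ and $\tau^*\in[2m,3m]$.

For (P1), paths ending at other indices lose by (5). A nonconstant path ending at $s$ has all $a_r\ge s$, with some inequality strict, so it loses in the sum. Property (P2) follows from (6) and $2m\gamma=1/8$. For (P3), note that $\tau^*\le 3m$ and $\tau^*\to3m$ as $\lambda\to0$.

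Let $q=(N-1)/\tau^*$, so that $500\varepsilon\le q\le1/20$. An initial region $\mathsf I$ enters the root with probability $q$. It enters $X_{\mathrm u}$ with probability $\frac12+\frac q{200}-q\omega_0$, and otherwise enters $\mathsf R$. Then
$$U_{\mathsf I}+N\beta=\frac12+\frac q{200}+q\big(U_{\rm root}-\omega(\beta)\big).\tag{7}$$

*The clock.* Let $\mathsf C_0$ be the line $\frac12+2^{-H-2}-2\beta$, and let $\mathsf C_1$ be the line $\frac34-2\beta$. For $2\le s\le H$, region $\mathsf C_s$ enters each of $X_{\mathrm u}$ and $\mathsf R$ with probability $\frac14$. The rest may be split arbitrarily between $\mathsf C_0$ and $\mathsf C_{s-1}$. The initial witness selects $\mathsf C_0$.

Write $U_{\mathsf C_s}=\frac12+\chi_s-2\beta$. For $s\ge2$, the number $\chi_s$ is half the largest $\chi$ among the stored successors, so it does not depend on $\beta$.

Choose $\kappa>0$ with $\kappa(H+1)\le\min\{\varepsilon,2^{-H-3}\}$. For $1\le s\le H$, add two initial regions $\mathsf S_s^\pm$. Each moves with equal probabilities to $\mathsf C_s$ and to the line
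$$\tfrac12-2^{-s-1}-2(N-2)\beta+2\kappa\big(s\pm(\beta-\sigma_s)\big).$$
Then
$$U_{\mathsf S_s^\pm}+N\beta=\tfrac12+\tfrac12(\chi_s-2^{-s-1})+\kappa\big(s\pm(\beta-\sigma_s)\big).\tag{8}$$
By (P2) and $N\gamma\le1/160$, all coordinates of $U^t(\beta)$ and $U^*(\beta)$ are nonnegative for $\beta\in[\gamma,2\gamma]$.

*The run.* We claim that at the start of each round $t\le H$:

- (I1) Region $\mathsf C_s$, $s\ge2$, has stored $\mathsf C_{s-1}$ exactly when $s\le t$. Hence $\chi_s=2^{-s-1}$ for $1\le s\le t$, and $\chi_s=2^{-H-3}$ for $s>t$.
- (I2) For $c<m$, all witnesses of $(c,a)$ select indices at most $cJ+t-1$, and one selects $\min\{a,cJ+t-1\}$.

Both claims hold for $t=1$. Assume them for $t$.

By (8) with $s=t$, every feasible pair has objective at least $\frac12+\kappa t+\kappa|\beta-\sigma_t|$. The pair $(U^t(\sigma_t),\sigma_t)$ attains $\frac12+\kappa t$. Indeed, (8) is at most this value for $s<t$, and at most $\frac12$ for $s>t$. By (I2) and (P2), the value (7) is below $\frac12$. Therefore
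$$\beta^t=\sigma_t,\qquad b^t=U^t(\sigma_t),\qquad L_t=\tfrac12+\kappa t\le\tfrac12+\varepsilon.$$

If $t<H$, then $2^{-t-1}>2^{-H-2}>2^{-H-3}$. So $\mathsf C_{t+1}$ now selects $\mathsf C_t$, and the later clock regions select $\mathsf C_0$. This preserves (I1).

For (I2), fix $(c,a)$ and let $s=cJ+t$, so that $\sigma_s=\sigma_t$. If $a<s$, any new witness preserves the claim. Suppose $a\ge s$. Every stored path from layer $c+1$ ends below $s+J$. This follows from (I2) if $c+1<m$, and from $A<s+J$ if $c+1=m$. By (I2), the constant path from $(c+1,s)$ is stored. By (P1), the unique new witness therefore selects index $s$, which preserves (I2).

*The gap.* For every $\beta$ we have $U^*_{\rm root}(\beta)\ge\omega(\beta)$, so (7) gives $\mathcal L^*\ge\frac12+\frac q{200}$. The vector $U^*(\gamma)$ attains this bound: (P1) with $s=A$ gives $U^*_{\rm root}(\gamma)=\omega(\gamma)$, and (8) is at most $\frac12+\varepsilon$. Thus
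$$\mathcal L^*=\tfrac12+\tfrac q{200}\ge\tfrac12+2.5\varepsilon,$$
which proves (i).

For (ii), let $\hat\beta$ be the corresponding combination of the slacks. Equation (8) for $\mathsf S_1^+$ gives $\eta(\hat b)\ge\frac12-N\hat\beta$. The vector $\hat b$ is feasible for the full problem with slack $\beta(\hat b)$. Together with (I2) and (P2), this gives
$$\omega(\beta(\hat b))\le\hat b_{\rm root}\le\omega(\hat\beta)-\tfrac1{100}.$$
Hence $\beta(\hat b)\ge\hat\beta+1/(100\tau^*)$, and $\mathcal L(\hat b)\ge\frac12+\frac q{100}>\mathcal L^*+2\varepsilon$. $\square$

### 5.3 Rounding the Slack

The lower bound relies on many distinct slacks that lie close together. Rounding removes this effect. *Rounded CEGS* solves the original LP (1) and replaces $\beta^t$ by the smallest multiple $\tilde\beta^t$ of $\rho$ that exceeds it. It then performs steps 2 and 3 with candidate $V^t(\tilde\beta^t)$ and slack $\tilde\beta^t$.

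**Corollary 1.** *On every instance and from every initialization, rounded CEGS yields an average $\hat b$ of candidates with $\mathcal L(\hat b)\le\mathcal L^*+2\varepsilon$ within $O((N/\varepsilon)\log^2(2/\varepsilon))$ rounds.*

*Proof.* Each candidate satisfies $\eta(b^t)+N\tilde\beta^t\le L_t+\varepsilon\le\mathcal L^*+\varepsilon$. Repeat the proof of Theorem 2 with the slacks $\tilde\beta^t$. Since $L_t\le1$, only classes $j\le1+1/\varepsilon$ occur, and $\gamma=j\rho\le2$.

All rounds in class $j$ now have slack exactly $\gamma$. The bounds in Lemma 1(c) therefore telescope, and their sum over a block is at most $\Delta$. So (4) holds with blocks of size $\lceil4/\gamma\rceil\le6/\gamma$, with $\Delta/M$ as its middle term. The total number of rounds is at most
$$\frac6\rho\sum_{j\le1+1/\varepsilon}\frac{1+\lceil\log_4j\rceil}{j}=O\big(\rho^{-1}\log^2(2/\varepsilon)\big).\qquad\square$$

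## 6 Case Studies

Two analytical examples show that neither safeguard alone makes $L_t$ converge at a rate independent of $K$. In both, $N\ge2$, $n\ge2$ is arbitrary, and there is one initial region $\mathsf I$.

### 6.1 Without Least Barriers

Let $\mathsf I$ split its mass arbitrarily among absorbing safe regions $\mathsf R=\mathsf R_1,\dots,\mathsf R_n$ and the line $\frac12-\beta$. The initial witness selects $\mathsf R_1$. Every barrier has $b_{\mathsf I}\ge\frac12-2\beta(b)$, so $\mathcal L^*\ge\frac12$.

Suppose $\mathsf R_1,\dots,\mathsf R_t$ are stored, with $t<n$. Under the constraint $\beta\ge\rho$, one optimal solution has $\beta=\rho$, value $\frac12$ on the line, value $1$ on $\mathsf R_{t+1}$, and value $0$ elsewhere. Its counter-example selects $\mathsf R_{t+1}$. Hence there is a run with $L_t=\varepsilon$ for all $t<n$.

### 6.2 Without a Floor on the Slack

Let $\mathsf I$ split its mass arbitrarily among the lines $a_s-\tau_s\beta$, where
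$$a_s=1-\frac s{2n},\qquad\tau_s=N(4n)^{n-s},\qquad s\in[n].$$
The initial witness selects line 1. With lines $1,\dots,t$ stored, the objective as a function of the slack is
$$\max\Big\{0,\ \max_{s\le t}\big(a_s-(\tau_s+1)\beta\big)\Big\}+N\beta .$$
Its unique minimizer is $\beta^t=a_t/(\tau_t+1)$.

For $t<n$, the least barrier is at most $\beta^t\le1/(4n)$ on the stored lines. On line $t+1$ it exceeds $a_{t+1}-1/(4n)$, which is more than its value on any other line. So line $t+1$ is selected next. Thus $L_t\le1/(4n)$ for all $t<n$, whereas $\mathcal L^*=N/(2N+2)\ge\frac13$.

## 7 Conclusion

Exact CEGS needs $2^{\Theta(K)}$ rounds in the worst case, even though it retains every counter-example. With a floor on the slack, least barriers and averaging, the worst-case count for additive accuracy $2\varepsilon$ becomes $\Theta((N/\varepsilon)^{3/2})$ for $N\ge3$ and small $\varepsilon$. Rounding the slack makes it linear in $N/\varepsilon$ up to logarithmic factors.

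These results count rounds, and the hard instances are constructed for that purpose. We do not know whether exponential behavior occurs on grid partitions of linear systems with Gaussian noise. The base of the exponential, which lies between $\sqrt2$ and $2$, also remains open.
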